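# Finding Markov Blankets Without Faithfulness and Without Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

When faithfulness fails, $d$ variables can be jointly informative about a target although no smaller group is. Methods that are correct in general then examine about $p^d$ groups of the $p$ predictors. We show that no distribution requires this. For binary data, fixed accuracy and $d\ge3$, and ignoring logarithmic factors in running times, we prove the following. (a) In every distribution, $O(\log p)$ samples and time $p^{0.8d}$ suffice to select a bounded set of variables that predicts the target almost as well as the best $d$. (b) In positive distributions the Markov Blanket is recovered exactly. The whole graph of a bounded-width Markov network with interactions of order $t\ge3$ takes time $p^{0.8t}$ rather than $p^t$, and that of an Ising model takes $p^{1.63}$ rather than $p^2$. (c) If the predictors follow a positive network with a known graph of bounded degree, finding the blanket is no harder than learning a noisy parity. (d) Finding the top-weighted feature of a polynomial-kernel SVM takes time $p^{d-o(1)}$ under the Strong Exponential Time Hypothesis.

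**Keywords:** Markov Blankets, Faithfulness, Causal Discovery, Variable Selection

## 1. Introduction

The strategy of Brown and Tsamardinos (2008) for prediction under manipulation begins with the Markov Blanket of the target. They wanted this step to survive violations of faithfulness, such as a target that is the parity of $d$ causes. Constructing all products of $d$ variables exposes such a dependence, but there are about $p^d$ products. Their Feature Space Markov Blanket algorithm (FSMB) therefore trains a polynomial-kernel SVM and searches heuristically for its largest weights. We take up the question behind FSMB: *can one obtain the benefit of all $p^d$ features without paying for each of them?*

Independence tests on small sets cannot do so. On a parity, every test reports independence unless it involves all $d$ causes. Accordingly, methods based on weaker forms of faithfulness enumerate groups of variables (Marx et al., 2021; Lee et al., 2026). The general algorithms for Markov networks with interactions of order $t$ take time about $p^t$ (Bresler, 2015; Klivans and Meka, 2017; Hamilton et al., 2017).

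Faster algorithms exist for *independent, uniform* predictors. Mossel et al. (2004) gave one for noiseless targets. Valiant (2015) reached $p^{0.6d}$ without noise and $p^{0.8d}$ with noise. Their analyses use the orthogonality of distinct products, which fails in a causal network. Bresler (2015) suggested that Valiant's method might nevertheless lead to subquadratic time for Ising models. We confirm this, and we extend the exponent $0.8d$ to all distributions.

### 1.1 Theory for Finding Markov Blankets Without Faithfulness

Let $T$ be the target and $X=(X_1,\dots,X_p)$ the predictors. A Markov Blanket $MB(T)$ is a minimal set of predictors given which $T$ is independent of the rest. Binary variables take the values $\pm1$. The data are independent samples, and $\zeta\in(0,1/2)$ is the allowed failure probability.

For a polynomial $g$, let $\|g\|_1$ be the sum of its absolute coefficients. For $\lambda\ge1$, let $\mathcal F(d,\lambda)$ be the set of polynomials of degree at most $d$ with $\|g\|_1\le\lambda$. By Parseval's identity and the Cauchy–Schwarz inequality, a function $g$ of $d$ binary variables satisfies

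$$\|g\|_1\le 2^{d/2}\max|g|. \tag{1}$$

Time counts arithmetic operations and evaluations of scalar functions such as the derivative of the loss. Let $\omega$ be any constant such that $n\times n$ matrices can be multiplied in time $O(n^\omega)$. One may take $\omega=2.372$ (Duan et al., 2023). An $n^2\times n$ matrix can be multiplied by an $n\times n$ matrix in time $O(n^{3.252})$ (Le Gall and Urrutia, 2018).

Fix $\eta\in(0,1]$ and define

$$W_t=p^{(\omega+\eta)t/3}\quad(t\ge3),\qquad W_2=p^{(3.252+\eta)/2}.$$

With $\eta=0.008$ we have $W_t\le p^{0.8t}$ for $t\ge3$ and $W_2=p^{1.63}$. Throughout, "poly" denotes a polynomial that depends only on $\eta$ and $\omega$, so $d$ may grow with $p$. We consider three settings. All proofs are in the Appendix.

#### 1.1.1 Arbitrary distributions

Call a loss $\ell(z,y)\ge0$ *regular* if it is convex in $z$, its derivative $\ell'$ in $z$ is 1-Lipschitz, $|\ell'|\le1$, and $\ell(0,y)\le\lambda$. The logistic loss $\ln(1+e^{-yz})$ is regular. Write $\mathcal L(f)=E\,\ell(f(X),T)$.

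**Theorem 1** *Let $(X,T)$ have any distribution with $X\in[-1,1]^p$, let $\ell$ be regular, and let $\varepsilon\in(0,1]$. From $\mathrm{poly}(\lambda/\varepsilon)\,d\log(p/\zeta)$ samples one can compute a polynomial $f$ of degree at most $d$, with $\mathrm{poly}(\lambda/\varepsilon)$ terms, such that with probability at least $1-\zeta$*

$$\mathcal L(f)\le\min_{g\in\mathcal F(d,\lambda)}\mathcal L(g)+\varepsilon .$$

*(a) For $d\ge2$ the time is $W_d\cdot\mathrm{poly}(2^d\lambda/\varepsilon,\log(p/\zeta))$.*

*(b) For $d\ge1$, let each of $p$ variables in turn be the target and the others its predictors. All $p$ problems can be solved together in time $W_{d+1}\cdot\mathrm{poly}(2^d\lambda/\varepsilon,\log(p/\zeta))$.*

The theorem allows hidden variables and deterministic relations. In particular it covers the mutually exclusive indicator columns that Brown and Tsamardinos met in the SIDO data.

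**Corollary 2** *Let $(X,T)$ be binary with any distribution, and let $d\ge2$. With $\mathrm{poly}(2^d/\varepsilon)\log(p/\zeta)$ samples, in time $W_d\cdot\mathrm{poly}(2^d/\varepsilon,\log(p/\zeta))$, and with probability at least $1-\zeta$, one can find:*

*(a) a set $\mathbf S$ of $\mathrm{poly}(2^d/\varepsilon)$ predictors whose conditional entropy satisfies*
$$H(T|X_{\mathbf S})\le\min_{|\mathbf A|\le d}H(T|X_{\mathbf A})+\varepsilon;$$

*(b) a randomized classifier whose error exceeds that of the best function of $d$ predictors by at most $\varepsilon$.*

If $T$ has a blanket with at most $d$ members, part (a) says that all the discarded predictors together add at most $\varepsilon$ nats of information about $T$. In the language of learning theory, part (b) is distribution-free agnostic learning of $d$-juntas. To our knowledge, no exponent $cd$ with $c<1$ was known for that problem, even without noise.

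#### 1.1.2 Positive distributions

A binary distribution is *$\delta$-positive* if each variable takes each value with probability at least $\delta$ given all the others. Marginals inherit this property. Define

$$\mu(x)=E[T|X=x],\qquad \partial_j\mu(x)=\tfrac12\big(\mu(x^{j\to+1})-\mu(x^{j\to-1})\big),$$

where $x^{j\to v}$ is $x$ with coordinate $j$ set to $v$. The *strength* of $X_j$ is $\|\partial_j\mu\|_2=(E(\partial_j\mu)^2)^{1/2}$.

Under positivity, $MB(T)$ is unique and consists exactly of the predictors of nonzero strength. A lower bound on strength is therefore not a faithfulness condition. For example, every input of a noisy parity has constant strength.

**Theorem 3** *Let $(X,T)$ be $\delta$-positive. Suppose that the log-odds of $T$ given $X$ lie in $\mathcal F(d,\lambda)$ and that every member of $MB(T)$ has strength at least $\kappa$. Then, with $\varepsilon=\delta\kappa^2/16$, the sample and time bounds of Theorem 1(a) suffice to find $MB(T)$ exactly with probability at least $1-\zeta$. If the hypotheses hold for every variable, the bounds of Theorem 1(b) suffice to find all the blankets.*

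By (1), the hypothesis on the log-odds holds in each of these cases:

- $|MB(T)|\le d$, with any hidden structure. Here $\lambda=O(2^{d/2}\ln(1/\delta))$.
- The distribution is a Causal Bayesian Network (CBN) with at most $d$ parents per node and table entries at least $\delta$, and $T$ has $c$ children. Here $\lambda=O((c+1)2^{d/2}\ln(1/\delta))$, and the blanket may have many more than $d$ members.

It also holds, with $d=t-1$, in a Markov network with interactions of order $t$ and bounded width, since the width is the largest $\ell_1$ norm of these log-odds up to a constant factor. Ising models are the case $t=2$. No decay of correlations is assumed.

#### 1.1.3 Predictors with a known network

In the *noisy parity problem* with parameters $(p,d,\gamma)$, one sees examples $(Z,Y)$ with $Z$ uniform on $\{\pm1\}^p$ and $Y=N\prod_{i\in\mathbf L}Z_i$. Here $1\le|\mathbf L|\le d$, and $N$ is an independent sign with $|EN|\ge\gamma$. A solver must find $\mathbf L$ with probability at least $2/3$.

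This is a special case of finding a blanket, and it is the usual evidence that the general problem is hard. The next theorem is a converse.

**Theorem 4** *Let $X$ be $\delta$-positive and Markov with respect to a given undirected graph of maximum degree $\Delta$. Let the binary target $T$ have a blanket of at most $d$ members, each of strength at least $\kappa$. Put*

$$\gamma=\kappa\,(4d)^{-d}\,\delta^{2d(\Delta+1)}.$$

*Then $MB(T)$ can be found with probability at least $1-\zeta$ by $C\log(1/\zeta)$ calls to any solver for noisy parity with parameters $(p,d,\gamma)$, where $C$ depends only on $d$ and $\Delta$. Each example costs two samples and time $O(p(\Delta+1))$. Checking the answer to a call takes $O(\gamma^{-2}\log(C/\zeta))$ further examples.*

Feldman et al. (2009) proved such a reduction for uniform predictors. Chandrasekaran and Klivans (2025) treat predictors from a Markov network, but with randomly perturbed parameters, which removes the hard instances.

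Theorem 4 extends to a whole $\delta$-positive CBN with a known causal order. Suppose that its moral graph has degree at most $\Delta$, and that each node has at most $d$ parents, each of strength at least $\kappa$ in that node's table. Process the nodes in order. The predecessors of the next node are Markov with respect to the moral graph already found, and its blanket among them is its parent set. So $O(p\log p)$ calls recover the CBN. Since a noisy parity is itself such a CBN, the best exponents of $p$ for the two problems differ by at most one.

## 2. Steps of the Method

The method searches the feature space for a product correlated with the current residual (Section 2.2), adds it to the model, and repeats (Section 2.3). False positives are removed at the end (Section 2.4). We first explain why it does not look for the best product.

### 2.1 Giving Up the Top Weight

**Proposition 5** *Assume the Strong Exponential Time Hypothesis (SETH), and fix $d\ge2$ and $\beta>0$. Consider a soft-margin SVM with kernel $(1+x\cdot x')^d$, given by $m$ training examples in $\{0,1\}^p$, its penalty parameter and its optimal multipliers. No algorithm always finds a feature of largest absolute weight in time $p^{d-\beta}m^{O(1)}$.*

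We ask for much less. If some product has correlation $\rho$ with the residual, we accept any product with correlation $\rho^{1+1/\eta}$. That product may involve no member of the blanket. It still lowers the loss by an amount independent of $p$, so only a bounded number of such products can be accepted.

### 2.2 Searching the Feature Space

The input is $t$ lists, each consisting of $p$ columns in $[-1,1]^m$. Let $x^u_{kj}$ be entry $k$ of column $j$ in list $u$. The *weight* of $z\in\{1,\dots,p\}^t$ is

$$w(z)=\frac1m\sum_{k=1}^m\prod_{u=1}^t x^u_{k z_u}.$$

**Proposition 6** *Let $t\ge2$, $\rho\in(0,1/2]$ and $\tau=\rho^{1+1/\eta}$. On every input, the procedure below runs in time $W_t\cdot\mathrm{poly}(2^tm/\rho,\log(p/\zeta))$. For each $i$ it returns either nothing or a $z$ with $z_1=i$ and $|w(z)|\ge\tau$. With probability at least $1-\zeta$, it returns a $z$ for every $i$ such that $\max_{z:z_1=i}|w(z)|\ge\rho$.*

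FSMB scores a group of features by the sum of their squared weights. In effect we use a much higher power, and we compute the scores of all groups with one matrix product.

The tools are due to Valiant (2015): products of samples, signed sums of columns, and fast matrix multiplication. Karppa et al. (2018) and Alman (2019) sharpened them. Those papers look for outliers among mostly weak correlations, and Ahle et al. (2016) study the search with two thresholds for pairs of vectors. We prove the version needed here, which permits any number of large weights and gives a separate answer for each $i$.

#### 2.2.1 Forming blocks

Put $s=\lceil t/3\rceil$, so that $2s\le t$. Split list $u$ into $b_u$ buckets of nearly equal size.

- If $t\ge3$, take $b_s=b_{2s}=\lceil p^{t/3-s+1}\rceil$. Take $b_u=p$ for the other $u<2s$, and $b_u=1$ for $u>2s$. Put $G=4p^{t/3}$.
- If $t=2$, take $b_1=p$ and $b_2=\lceil\sqrt p\,\rceil$. Put $G=2\sqrt p$.

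A *block* is a product $B=B_1\times\dots\times B_t$ of buckets. It has at most $G$ elements. In all cases $b_1=p$, so the elements of a block share their first index.

#### 2.2.2 Scoring blocks

Put $\Gamma=2^{t+6}G$, and let $q$ be the least positive integer with $\rho^{-2q}\ge\Gamma^\eta$. Put $a=\rho^q$ and $R=\lceil\Gamma/a^2\rceil$. One trial has three steps.

1. For each $h=1,\dots,R$, draw $q$ row indices independently and uniformly. Let $y^u_{hj}$ be the product of $x^u_{kj}$ over these indices $k$.
2. Draw independent uniform signs $\sigma^u_j$.
3. For every block compute
$$S(B)=\frac1R\sum_{h=1}^R\ \prod_{u=1}^t\Big(\sum_{j\in B_u}\sigma^u_j\,y^u_{hj}\Big). \tag{2}$$
The block *fires* if $|S(B)|\ge a/2$.

Run $O(2^t\log(p^t/\zeta))$ independent trials. Flag the blocks that fire in at least a fraction $2^{-t-2}$ of them. For each $i$ that has a flagged block, choose one such block and compute all its weights directly. Return an element with $|w(z)|\ge\tau$ if there is one.

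### 2.3 Building the Predictive Model

This step is a form of boosting (Freund and Schapire, 1997; Shalev-Shwartz et al., 2010). The use of parities as weak predictors goes back to Jackson (1997).

Let $\hat E$ denote the average over the $m$ samples, and put

$$\rho=\frac{\varepsilon}{4\lambda},\qquad\tau=\rho^{1+1/\eta},\qquad\Lambda=\frac{2\lambda}{\tau}.$$

Start from $f=0$. The *residual* is $r=-\ell'(f(X),T)\in[-1,1]$, and it is updated whenever $f$ changes. Repeat the following round.

1. **Shrink.** While $\hat E[rf]<-\varepsilon/4$, multiply $f$ by $1-\varepsilon/(4\Lambda^2)$.
2. **Search.** Use Proposition 6 to look for a monomial $\chi$ of degree at most $d$ with $|\hat E[r\chi]|\ge\tau$. If none is returned, output $f$ and stop.
3. **Grow.** Add $\tau\,\mathrm{sign}(\hat E[r\chi])\,\chi$ to $f$.

We include a constant column among the predictors, so that products of exactly $d$ columns cover all degrees up to $d$. For one target, take $t=d$. The first list holds the columns $rX_j$, and every other list holds the columns $X_j$.

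For $p$ targets, run their rounds together and take $t=d+1$. The first list holds the residuals of the targets that have not stopped, padded with zero columns. The other lists hold the variables.

A target must not be used to predict itself. To ensure this, draw a set $\mathbf J$ that contains each variable independently with probability $1/(d+1)$. Set to zero the residuals of the targets outside $\mathbf J$ and the predictor columns inside $\mathbf J$. Repeat the search with independent choices of $\mathbf J$, and stop a target only if none of the repetitions returns a monomial for it.

### 2.4 Removing False Positives

Run Section 2.3 with the logistic loss and $\varepsilon=\delta\kappa^2/16$, and put $\hat\mu=\tanh(f/2)$. For each variable $X_j$ that occurs in $f$, average $(\partial_j\hat\mu)^2$ over $O(\kappa^{-4}\log(p/\zeta))$ fresh samples. Keep $X_j$ if the average exceeds $\kappa^2/4$.

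## 3. Results

Table 1 compares the running times with the best earlier bounds known to us.

**Table 1:** Dependence on $p$ for $d,t\ge3$, with the other parameters fixed and logarithmic factors omitted.

| Task | Earlier | Here |
|---|---|---|
| Competing with the best $d$ variables, any distribution | $p^d$ (enumeration) | $p^{0.8d}$ |
| Exact blanket, log-odds of degree $d$ | $p^d$ (Klivans and Meka, 2017) | $p^{0.8d}$ |
| Graph of a Markov network of order $t$ | $p^t$ (Klivans and Meka, 2017; Hamilton et al., 2017) | $p^{0.8t}$ |
| Graph of an Ising model | $p^2$ (Bresler, 2015) | $p^{1.63}$ |

### 3.1 What Is Gained

All four tasks use $O(\log p)$ samples, as the exhaustive methods do. For $d\ge3$, the exponent $(\omega+\eta)d/3$ is the one Valiant obtained for a single noisy parity of independent fair coins. Arbitrary dependence among the predictors therefore costs nothing in that exponent. In the setting of Theorem 4, every future improvement for noisy parity also carries over.

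There is a direct consequence for prediction under manipulation. Suppose that the predictors include all parents of $T$ and none of its descendants. Then the blanket consists of the parents on which the table of $T$ actually depends. The conditional distribution of $T$ given these parents is unchanged by manipulations of other variables, and it is the predictor Brown and Tsamardinos use when the manipulations are unknown. Theorem 3 finds its inputs without faithfulness and without enumeration.

### 3.2 What Remains Open

The gains are asymptotic, and we report no experiments. The polynomials in Theorem 1 have degree $O(1/\eta)$, so the dependence on accuracy is worse than for exhaustive methods. With Strassen's multiplication, the constant $0.8$ becomes about $0.94$.

For Ising models, our exponent $1.63$ is slightly above the exponent $2\omega/3<1.59$ known for a single correlated pair (Karppa et al., 2018).

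Theorem 4 needs the graph of the predictors or a causal order. We have not proved a reduction to noisy parity for a completely unknown network, although Theorems 1 and 3 do apply there. None of our results orients edges.

## 4. Lessons and Conclusions

The aim of FSMB can be met in every distribution: a blanket defined by interactions among $d$ variables can be found, or approximated when positivity fails, in polynomially less time than it takes to list the interactions.

The method must tolerate wrong intermediate choices. Under SETH, finding the best feature is as hard as enumeration, whereas finding a useful one is strictly easier. Brown and Tsamardinos observed that false positives harmed their predictions much less than false negatives. Here, admitting false positives and removing them afterwards is also what saves the time.

## Appendix A.

### A.1 Proof of Proposition 6

Define

$$v(z)=\frac1R\sum_{h=1}^R\prod_u y^u_{hz_u},\qquad\sigma(z)=\prod_u\sigma^u_{z_u}.$$

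Each summand of $v(z)$ lies in $[-1,1]$ and is a product of $q$ independent factors of mean $w(z)$. Hence $v(z)$ has mean $w(z)^q$ and variance at most $1/R$. Expanding (2) gives

$$S(B)=\sum_{z\in B}\sigma(z)v(z).$$

The $\sigma(z)$ are orthonormal and independent of $v$.

Call $B$ *light* if $|w(z)|<\tau$ throughout $B$. Call it *heavy* if $|w(z^*)|\ge\rho$ for some $z^*\in B$.

*Light blocks.* We have $\tau^{2q}=a^2(\rho^{2q})^{1/\eta}\le a^2/\Gamma$. Therefore

$$E\,S(B)^2=\sum_{z\in B}E\,v(z)^2\le G\Big(\tau^{2q}+\frac1R\Big)\le\frac{2Ga^2}{\Gamma}=2^{-t-5}a^2 .$$

By Markov's inequality, $B$ fires with probability at most $2^{-t-3}$.

*Heavy blocks.* By Chebyshev's inequality, $|v(z^*)|\ge a/2$ with probability at least $1-4/(Ra^2)\ge1/2$. Fix such a $v$, and fix all signs except the $t$ that occur in $\sigma(z^*)$. The average of $\sigma(z^*)S(B)$ over these $t$ signs equals $v(z^*)$. So at least one of their $2^t$ settings gives $|S(B)|\ge a/2$. Thus $B$ fires with probability at least $2^{-t-1}$, whatever its other weights are.

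*Correctness.* There are at most $p^t$ blocks. By Chernoff's bound, with probability at least $1-\zeta$ every heavy block is flagged and no light block is. On this event, every $i$ with a weight of magnitude at least $\rho$ has a flagged block. Whichever flagged block is chosen for $i$ is not light, so it contains a $z$ with $z_1=i$ and $|w(z)|\ge\tau$.

*Time.* The minimality of $q$ gives $q=O(\log\Gamma)$ and $a^{-2}\le\rho^{-2}\Gamma^\eta$. Hence

$$R\le2^{O(t)}\rho^{-2}G^{1+\eta}.$$

All the $y^u_{hj}$ and all bucket sums take time $O(Rtpq)$. The final scans take time $O(pGmt)$.

Split the product in (2) after the factor $u=s$. The numbers $S(B)$ are then the entries of one matrix product. Its rows are indexed by $(B_1,\dots,B_s)$, its columns by $(B_{s+1},\dots,B_t)$, and its inner index is $h$. Each entry of the two factors takes $O(t)$ operations to form.

- If $t\ge3$, there are at most $2p^{t/3}\le G$ rows and as many columns. The product costs $O(\lceil R/G\rceil G^\omega)$. Since $p\le G$ and $\omega\ge2$, every cost is at most $G^{\omega+\eta}$ times the stated polynomial.
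- If $t=2$, there are $p\le G^2$ rows and at most $G$ columns. The product costs $O(\lceil R/G\rceil G^{3.252})$. Every cost is at most $G^{3.252+\eta}$ times the stated polynomial.

In both cases this power of $G$ is $O(W_t)$, and the number of trials is absorbed in the polynomial. ■

### A.2 Proof of Theorem 1

Let $\hat{\mathcal L}$ be the empirical loss. Since $\ell'$ is 1-Lipschitz, every function $h$ satisfies

$$\hat{\mathcal L}(f+h)\le\hat{\mathcal L}(f)-\hat E[rh]+\tfrac12\hat E[h^2]. \tag{3}$$

*Number of steps.* By (3), a growth step lowers $\hat{\mathcal L}$ by at least $\tau^2/2$. It raises $\|f\|_1$ by at most $\tau$.

If $\|f\|_1\le\Lambda$, then $|f|\le\Lambda$. Applying (3) with $h=-\varepsilon f/(4\Lambda^2)$ shows that a shrink step lowers $\hat{\mathcal L}$ by at least

$$\frac{\varepsilon^2}{16\Lambda^2}-\frac{\varepsilon^2}{32\Lambda^2}=\frac{\varepsilon^2}{32\Lambda^2}.$$

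It does not raise $\|f\|_1$.

The loss starts at no more than $\lambda$ and is nonnegative. By induction over the steps, there are at most $2\lambda/\tau^2$ growth steps and $\|f\|_1\le\Lambda$ throughout. The total number of steps is at most

$$K=\Big\lceil\frac{2\lambda}{\tau^2}+\frac{32\lambda\Lambda^2}{\varepsilon^2}\Big\rceil=\mathrm{poly}(\lambda/\varepsilon).$$

*The searches.* Proposition 6 holds for every input, so it applies to adaptively chosen residuals.

In part (b), fix a round, a target $i$, and a monomial in the other variables whose correlation with the residual of $i$ has magnitude at least $\rho$. The set $\mathbf J$ contains $i$ and avoids the monomial with probability at least

$$\frac1{d+1}\Big(1-\frac1{d+1}\Big)^d\ge\frac1{e(d+1)}.$$

Use $O(d\log(pK/\zeta))$ choices of $\mathbf J$ per round. A monomial returned for $i$ has nonzero weight, so $i\in\mathbf J$ and the monomial avoids $\mathbf J$. In particular it does not contain $X_i$.

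Divide the failure probability among the rounds, targets and calls. In both parts, with probability at least $1-\zeta/2$, a target stops only when $|\hat E[r\chi]|<\rho$ for every monomial $\chi$ of degree at most $d$ in its predictors.

*The empirical loss.* When a target stops, we also have $\hat E[rf]\ge-\varepsilon/4$. For every $g\in\mathcal F(d,\lambda)$, convexity then gives

$$\hat{\mathcal L}(f)-\hat{\mathcal L}(g)\le-\hat E[rf]+\hat E[rg]\le\frac\varepsilon4+\rho\lambda=\frac\varepsilon2. \tag{4}$$

*The population loss.* The output is determined by a sequence of at most $K$ steps, each of which is a shrink or a signed monomial. It therefore lies in a set of at most $(2(p+1)^d+2)^K$ polynomials of norm at most $\Lambda$, and this set does not depend on the data. Add to the set a minimizer $g$ of $\mathcal L$ over the compact set $\mathcal F(d,\lambda)$.

The losses of all these polynomials lie in $[0,\lambda+\Lambda]$. Take

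$$m=O\big(\Lambda^2\varepsilon^{-2}Kd\log(p/\zeta)\big).$$

By Hoeffding's inequality and a union bound, with probability at least $1-\zeta/2$ we have $|\hat{\mathcal L}-\mathcal L|\le\varepsilon/4$ for all of them and for all targets. With (4), this gives $\mathcal L(f)\le\mathcal L(g)+\varepsilon$.

*Time.* There are at most $K+1$ rounds. Their searches take the time stated in the theorem, by Proposition 6. Replacing $p$ by $p+1$ costs a factor $2^{O(t)}$. The remaining work is linear in $p$, up to the stated polynomial. ■

### A.3 Proof of Corollary 2

(a) Let $\mathbf A$ attain the minimum, and put

$$\pi=(1-\varepsilon/2)P(T=1|X_{\mathbf A})+\varepsilon/4,\qquad g=\ln\frac{\pi}{1-\pi}.$$

By (1), $\|g\|_1\le\lambda:=2^{d/2}\ln(4/\varepsilon)$. Each value of $T$ receives at least $1-\varepsilon/2$ times its true conditional probability. So the logistic loss satisfies

$$\mathcal L(g)\le H(T|X_{\mathbf A})-\ln(1-\varepsilon/2)\le H(T|X_{\mathbf A})+3\varepsilon/4 .$$

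Apply Theorem 1 with accuracy $\varepsilon/4$, and let $\mathbf S$ be the set of variables in $f$. Since $f$ is a function of $X_{\mathbf S}$, we have $H(T|X_{\mathbf S})\le\mathcal L(f)$.

(b) Put $M=1/\varepsilon$, $\lambda=2^dM$ and $\ell(z,y)=\ln(1+e^{M-yz})$. This loss is regular, and

$$(M-yz)_+\le\ell(z,y)\le(M-yz)_++\ln2.$$

Let $c$ be the best classifier on $d$ predictors, with error $e^*$. By (1), $Mc\in\mathcal F(d,\lambda)$, and $\mathcal L(Mc)\le2Me^*+\ln2$.

Apply Theorem 1 with accuracy $1$. Predict $\mathrm{sign}(f(X)-\theta)$, where $\theta$ is uniform on $[-M,M]$. Given $(X,T)$, this is wrong with probability at most $(M-Tf(X))_+/(2M)$. The error is therefore at most

$$\frac{\mathcal L(f)}{2M}\le e^*+\frac{1+\ln2}{2M}\le e^*+\varepsilon.$$

■

### A.4 Proof of Theorem 3

The true log-odds $g$ belong to $\mathcal F(d,\lambda)$, so Theorem 1 gives $\mathcal L(f)-\mathcal L(g)\le\varepsilon$. This difference is the expected Kullback–Leibler divergence between the binary distributions with means $\mu$ and $\hat\mu$. By Pinsker's inequality, $h=\hat\mu-\mu$ satisfies $Eh^2\le2\varepsilon$.

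Fix all predictors except $X_j$, and let $h_+$ and $h_-$ be the two values of $h$. By positivity, the conditional mean of $h^2$ is at least

$$\delta(h_+^2+h_-^2)\ge2\delta(\partial_jh)^2.$$

Hence $\|\partial_jh\|_2^2\le\varepsilon/\delta=\kappa^2/16$. The triangle inequality now gives

$$\|\partial_j\hat\mu\|_2^2\ge\tfrac9{16}\kappa^2\ \text{ if }X_j\in MB(T),\qquad\|\partial_j\hat\mu\|_2^2\le\tfrac1{16}\kappa^2\ \text{ otherwise}.$$

In particular, every member of the blanket occurs in $f$.

By Hoeffding's inequality, the fresh samples estimate all these quantities to within $\kappa^2/8$ with the required probability. The threshold $\kappa^2/4$ then separates the two cases. Only the $d\cdot\mathrm{poly}(\lambda/\varepsilon)$ variables of $f$ are tested for each target, so the time bounds are unchanged. ■

### A.5 Proof of Theorem 4

We apply the unbiasing trick of von Neumann (1951) at many sites of the network at once. We then isolate one parity by a random coloring, as in Alon et al. (1995).

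Let $\mathbf A$ index $MB(T)$. Write $\mathrm{Nb}(\cdot)$ for neighbors in the given graph, and $\partial_{\mathbf L}$ for the composition of the $\partial_i$ with $i\in\mathbf L$.

*A trial.* Make the following independent choices:

- a uniformly random set $\mathbf I_0$ of predictors, with $\mathbf I$ the set of its members that have no neighbor in $\mathbf I_0$;
- a uniform $c\in\{\pm1\}^p$;
- a uniform $s\in\{1,\dots,d\}$ and a uniform coloring $\phi:\{1,\dots,p\}\to\{1,\dots,s\}$.

To make one example, draw two samples $(X,T)$ and $(X',T')$. Call $i\in\mathbf I$ *active* if $X$ and $X'$ both equal $c$ on $\mathrm{Nb}(i)$ and $X_i\ne X_i'$. Put $U_i=X_i$ for active $i$, and let $U_i$ be a fresh fair sign for every other $i$. Draw fresh fair signs $e_1,\dots,e_s$ and output

$$Z_i=U_i\,e_{\phi(i)},\qquad Y=T\,e_1\cdots e_s .$$

Run the solver on such examples, cutting it off at its time bound. If it returns $\mathbf L'$, estimate $E[T\prod_{i\in\mathbf L'}U_i]$ to within $\gamma/3$ from fresh examples. Accept $\mathbf L'$ if the estimate exceeds $\gamma/2$ in magnitude. The final output is the union of the accepted sets over all trials.

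*No false positives.* Let $\mathcal G$ record the active set and the values of $X$ and $X'$ at all other sites.

No two members of $\mathbf I$ are adjacent. So, given the values outside $\mathbf I$, the $X_i$ with $i\in\mathbf I$ are independent, and the law of each is determined by its neighbors. The same holds for $X'$. At an active site the neighbors agree in the two samples, so $(X_i,X_i')$ is equally likely to be $(1,-1)$ or $(-1,1)$. Thus $U$ is uniform on $\{\pm1\}^p$ given $\mathcal G$.

The law of $T$ given $(\mathcal G,U)$ depends only on $X_{\mathbf A}$, which is a function of $\mathcal G$ and $U_{\mathbf A\cap\mathbf I}$. Consequently:

$$\text{the }U_i\text{ with }i\notin\mathbf A\cap\mathbf I\text{ are independent fair signs, jointly independent of }(U_{\mathbf A\cap\mathbf I},T). \tag{5}$$

If $\mathbf L'\not\subseteq\mathbf A$, the expectation being estimated is therefore zero, and $\mathbf L'$ is rejected.

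*A set that reveals $j$.* Fix $j\in\mathbf A$. Among the sets $\mathbf L\subseteq\mathbf A$ that contain $j$ and have no two adjacent members, choose one that maximizes $(4d)^{|\mathbf L|}\max|\partial_{\mathbf L}\mu|$. Put

$$D=\max|\partial_{\mathbf L}\mu|=|\partial_{\mathbf L}\mu(x^*)|.$$

Comparison with $\{j\}$ gives $D\ge\kappa(4d)^{1-d}$. For $l\in\mathbf A\setminus(\mathbf L\cup\mathrm{Nb}(\mathbf L))$, comparison with $\mathbf L\cup\{l\}$ gives $|\partial_l\partial_{\mathbf L}\mu|\le D/(4d)$. Changing one such coordinate therefore changes $\partial_{\mathbf L}\mu$ by at most $D/(2d)$.

The function $\partial_{\mathbf L}\mu$ depends only on the coordinates in $\mathbf A\setminus\mathbf L$. It follows that

$$|\partial_{\mathbf L}\mu(x)-\partial_{\mathbf L}\mu(x^*)|\le D/2\quad\text{whenever }x=x^*\text{ on }\mathrm{Nb}(\mathbf L). \tag{6}$$

Call a trial *good* for $j$ if:

- $\mathbf I_0\cap(\mathbf A\cup\mathrm{Nb}(\mathbf L))=\mathbf L$;
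- $c=x^*$ on $\mathrm{Nb}(\mathbf L)$;
- $\phi$ maps $\mathbf L$ bijectively onto $\{1,\dots,s\}$.

This has probability at least $2^{-d(2\Delta+1)}d^{-d-1}$. In a good trial, $\mathbf A\cap\mathbf I=\mathbf L$.

*A good trial gives an exact noisy parity.* Put

$$N=Y\prod_{i\in\mathbf L}Z_i=T\prod_{i\in\mathbf L}U_i.$$

The members of $\mathbf L$ receive distinct signs $e_{\phi(i)}$, so $Z_{\mathbf L}$ is uniform and independent of $(U,T)$. By (5), the remaining $Z_i$ are uniform and independent of $(U_{\mathbf L},T,e)$. Hence $Z$ is uniform and independent of $N$.

Now condition on $\mathcal G$. If some $i\in\mathbf L$ is inactive, then $U_i$ is a fresh sign and $N$ has conditional mean zero. If all of $\mathbf L$ is active, then $X_{\mathbf L}=U_{\mathbf L}$ is uniform and $X_{\mathbf A\setminus\mathbf L}$ is fixed, so the conditional mean of $N$ is $\partial_{\mathbf L}\mu(X)$. In this second case $X=x^*$ on $\mathrm{Nb}(\mathbf L)$. By (6), the conditional mean then has the sign of $\partial_{\mathbf L}\mu(x^*)$ and magnitude at least $D/2$.

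We can force all of $\mathbf L$ to be active by prescribing at most $d(\Delta+1)$ coordinates in each of the two samples. By positivity, this has probability at least $\delta^{2d(\Delta+1)}$. Therefore

$$|EN|\ge\delta^{2d(\Delta+1)}D/2\ge\gamma .$$

So in a good trial the solver returns $\mathbf L$ with probability at least $2/3$. This set contains $j$ and is accepted.

With $C\log(1/\zeta)$ trials, every $j\in\mathbf A$ has such a successful trial with probability at least $1-\zeta/2$. By Hoeffding's inequality, all the estimates are accurate with probability at least $1-\zeta/2$. ■

### A.6 Proof of Proposition 5

We use the following consequence of SETH (Williams, 2005; see Vassilevska Williams, 2018). Given $d$ lists of $n$ vectors in $\{0,1\}^D$, no algorithm decides in time $n^{d-\beta}D^{O(1)}$ whether one can choose a vector $v^u$ from each list with $\sum_k\prod_uv^u_k=0$.

Create one variable for each vector, so that $p=dn$. Put $Q=D+d(D+1)$. The training set has $m=2Q$ examples:

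- $D$ negative examples, the $k$th of which gives each variable the $k$th coordinate of its vector;
- for each list, $D+1$ negative examples in which the variables of that list are $0$ and all others are $1$;
- $Q$ positive examples in which all variables are $1$.

Take the penalty $C=1/(m(p+1)^d)$. Set every multiplier to $C$ and the offset to $0$. The classes are balanced and every decision value has magnitude at most $1$, so the optimality conditions hold.

With labels $y_k$, the weight of a monomial $\chi$ is

$$C\sqrt{c_\chi}\sum_ky_k\chi(x_k).$$

Here $c_\chi\le d!$ is its multinomial coefficient in the kernel, and equality holds for a product of $d$ distinct variables.

If $\chi$ uses one variable from each list, the sum equals $Q-\sum_k\prod_uv^u_k\ge Q-D$. Every other monomial of degree at most $d$ misses a list, so its sum lies between $0$ and $Q-D-1$. A feature of largest absolute weight therefore selects one vector from each list so as to minimize $\sum_k\prod_uv^u_k$. This decides the problem. ■
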